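# Growth of the minimal free energy in a Poisson–Boltzmann problem and the arithmetic of the ion radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Poisson–Boltzmann model of Ali, Bohinc, Martínez and Maset, in which several types of spherical ions fill the gap between two equally charged planes, and we ask how the minimal free energy grows with the surface charge density $\sigma$. The answer depends on the arithmetic of the radii. For two types of ions, in a gap at least as wide as the sum of their diameters, the growth is quadratic if the ratio of the radii is rational. It is of order $\sigma^{18/11}(\log\sigma)^{4/11}$ if and only if the ratio is badly approximable. For every irrational ratio, we determine the order of growth from the continued fraction. For $N$ types of ions in a sufficiently wide gap, and almost all radii, the growth exponent is $(12N-6)/(8N-5)$.

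## 1. Introduction

A charged surface in an ionic solution is screened by the ions around it. A basic characteristic of any model of this screening is the relation between the charge density $\sigma$ of the surface and its potential, which is the free energy needed to add a unit of charge. For point-like ions, Poisson–Boltzmann (PB) theory gives the Grahame equation: for large $\sigma$, the potential grows like $\log\sigma$ and the free energy like $\sigma\log\sigma$. An explicit relation is also available when the entropy is that of a lattice gas (see [12]).

Ali, Bohinc, Martínez and Maset [2] study a PB model with any number of types of spherical ions between two planes. Each type has its own radius, the charge of an ion is spread over its surface, and ions may overlap. They prove that the free energy has a unique minimum and that this minimum is bounded. The equation for the potential is nonlocal, and the derivation of the Grahame equation does not apply to it.

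Our aim is to find what replaces the Grahame law in this model. We show that the growth exponent depends on how well the ratios of the radii can be approximated by rationals. For two types of ions we find the order of growth in all cases. The table lists the main ones. In its last four rows both radii are positive, and in its last three the distance $D$ between the planes satisfies $D\ge 2R_1+2R_2$.

| Two types of ions | Order of the minimal free energy |
|---|---|
| point-like counter-ions | $\sigma\log\sigma$ |
| point-like co-ions only | $\sigma^{3/2}(\log\sigma)^{1/2}$ |
| $D<2R_1+2R_2$ | $\sigma^2$ |
| $R_1/R_2$ rational | $\sigma^2$, with an explicit constant |
| $R_1/R_2$ badly approximable | $\sigma^{18/11}(\log\sigma)^{4/11}$ |
| $R_1/R_2$ any irrational | given by Theorem 6.3 |

The potential of the planes always has the order of the free energy divided by $\sigma$. We also find the exponent for $N$ types with generic radii. Finally, we show that under the intermediate power laws the number of co-ions in the gap grows faster than $\sigma$.

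PB equations for spheres with distributed charge were derived and solved numerically in [4, 9, 13, 14]. For ions of a single size, the long screening length of concentrated solutions is traced in [1] to the zeros of the Fourier transform of the interaction, and the layering of charged shells is studied in [7]. To our knowledge, neither the growth laws above nor any dependence on the arithmetic of the radii has been found in this literature.

The closest mathematical work concerns averages over sets of two sizes. The sum of the sizes appears as a threshold in the periodicity theorems of Fine and Wilf [8] and in the local two-circles theorem of Berenstein and Gay [3]. Badly approximable numbers govern the rates in boxcar deconvolution [6, 10]. Those problems are linear. Here the concentrations are non-negative, which leads to one-sided constraints on the averages.

Section 2 recalls the model. Section 3 reduces the question to an extremal problem without entropy, and Section 4 gives four lemmas on that problem. Section 5 deals with point-like ions and quadratic growth. The main theorems, for two and for $N$ types of ions, are in Sections 6 and 7. Examples and conclusions follow in Sections 8 and 9. The appendix states the facts from number theory that we use.

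## 2. The model and its potential

### 2.1. The problem MP

An ion of type $i\in\{1,\dots,N\}$ has radius $R_i\in[0,D/2)$ and valence $Z_i\ne0$. Its bulk concentration is $c_in_0$, where $c_i>0$ and $\sum_iZ_ic_i=0$. Changing all signs if necessary, we take $\sigma>0$, so that the co-ions are those with $Z_i>0$. With $e$ the elementary charge and $l_B$ the Bjerrum length, set
$$s=\frac{\sigma}{eDn_0},\qquad K=2\pi l_BD^2n_0,\qquad d_i=\frac{2R_i}{D},\qquad I_i=\Big[\frac{d_i}2,1-\frac{d_i}2\Big].$$
Let $A_if(x)$ be the average of $f$ over $[x-d_i/2,x+d_i/2]$, with $A_if=f$ if $d_i=0$. For non-negative $U_i\in L^2(I_i)$, extended by zero, put
$$\rho=\sum_iZ_ic_iA_iU_i,\qquad E(x)=s+\int_0^x\rho .$$
The nondimensional problem of [2] is the following.

**MP.** *Minimize*
$$\widehat F(U)=\sum_ic_i\int_{I_i}\nu(U_i)+K\int_0^1E^2,\qquad \nu(u)=u\log u-u+1,$$
*subject to $U_i\ge0$ and to the electroneutrality condition $E(1)=-s$.*

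We denote the minimum value by $\mathcal F(s)$ and write $L=\log s$. The norm of $L^2(0,1)$ is $\|\cdot\|$.

Fix $d\in(0,1)$ not larger than any of the numbers $1-d_i$ or any non-zero $d_i$. We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Estimates in $s$ are meant for $s\ge s_0$. Unless we say otherwise, $s_0$ and the positive constants $c,C$ depend only on $N$, $K$, the $Z_i$, the $c_i$ and $d$.

### 2.2. The dual problem

For $\psi\in H^1(0,1)$, let $B(\psi)=\psi(0)+\psi(1)$ and
$$J_s(\psi)=sB(\psi)-\frac{\|\psi'\|^2}{4K}-\sum_ic_i\int_{I_i}\big(e^{-Z_iA_i\psi}-1\big).$$
The next proposition is the usual convex duality of PB theory, written for this model.

**Proposition 2.1.** *For $s\ge1$, the functional $J_s$ has a unique maximizer $\psi_s$. We have $J_s(\psi_s)=\mathcal F(s)$, and the minimum of MP is $\overline U_i=e^{-Z_iA_i\psi_s}$. Moreover, $\psi_s(0)=\psi_s(1)$ and*
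$$\|\psi_s\|_\infty+\|\psi_s'\|\lesssim s.\tag{1}$$

*Proof.* Suppose $J_s(\psi)\ge0=J_s(0)$. Let $m=\int_0^1\psi$ and $H=\|\psi'\|$, so that $|\psi-m|\le H$. If $|m|\le2H$, then $0\le6sH-H^2/(4K)+C$. If $|m|>2H$, then $\psi$ has constant sign and $|\psi|\ge|m|/2$. Some $Z_i$ has the opposite sign, and so $0\le3s|m|-cm^2+C$. In both cases $\psi$ satisfies (1).

Since $J_s$ is continuous and strictly concave, it has a unique maximizer. By uniqueness, the maximizer is symmetric about $1/2$.

For any $U$ admissible in MP, integration by parts gives
$$sB(\phi)+\int_0^1E\phi'+\sum_iZ_ic_i\int_{I_i}U_iA_i\phi=0,\qquad\phi\in H^1(0,1).\tag{2}$$
We have $\nu(u)\ge uy-e^y+1$ for all real $y$, and $KE^2\ge-E\psi'-(\psi')^2/(4K)$. With (2), these give $\widehat F(U)\ge J_s(\psi)$. Equality holds if and only if $U_i=e^{-Z_iA_i\psi}$ and $\psi'=-2KE$.

Now let $\rho$ and $E$ correspond to $\overline U_i=e^{-Z_iA_i\psi_s}$. The Euler–Lagrange equation of $J_s$ reads
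$$sB(\phi)-\frac1{2K}\int_0^1\psi_s'\phi'+\int_0^1\rho\phi=0 .$$
The choice $\phi=1$ gives electroneutrality. Comparison with (2) then gives $\psi_s'=-2KE$. ∎

The function $\psi_s$ is the electrostatic potential in units of $k_BT/e$.

## 3. Reduction to an extremal problem

### 3.1. The problem EP

Let
$$\mathcal C=\{\phi\in H^1(0,1):\ \operatorname{sgn}(Z_i)A_i\phi\ge-1\text{ on }I_i\text{ for all }i\}.$$

**EP.** *For $H>0$, find $\omega(H)=\sup\{B(\phi):\phi\in\mathcal C,\ \|\phi'\|\le H\}$.*

This problem involves only the signs of the valences and the *signed diameters* $v_i=\operatorname{sgn}(Z_i)d_i$. Throughout, $\Phi$ denotes a primitive of $\phi$. If $d_i>0$, the $i$-th constraint says that
$$\Phi(x+v_i)-\Phi(x)\ge-d_i\qquad\text{whenever }x,\ x+v_i\in[0,1].\tag{3}$$
The set $\mathcal C$ is invariant under reflection about $1/2$. To bound $\omega$ from above, it is therefore enough to bound $\phi(0)$.

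Each $\phi\in\mathcal C$ is at most $1$ at some point and at least $-1$ at some point. Hence
$$\|\phi\|_\infty\le1+\|\phi'\|,\qquad 2\le\omega(H)\le2+2H.\tag{4}$$
Since $\mathcal C$ is convex and contains $0$, we have $\omega(H)\le\omega(\kappa H)\le\kappa\,\omega(H)$ for $\kappa\ge1$. Thus $H\mapsto H^2/\omega(H)$ is an increasing bijection of $(0,\infty)$. Its inverse $h$ satisfies
$$h(t)^2=t\,\omega(h(t)),\qquad h(t)\le h(\kappa t)\le\kappa h(t)\quad(\kappa\ge1).\tag{5}$$

We shall use two elementary inequalities on an interval $I$. The first is
$$\Big|\phi(x)-\frac1{|I|}\int_I\phi\Big|\le|I|^{1/2}\|\phi'\|_{L^2(I)},\qquad x\in I.\tag{6}$$
If the oscillation of $\Phi$ on $I$ is at most $w$, then (6), applied to subintervals of length $\min\{|I|,(w/\|\phi'\|_{L^2(I)})^{2/3}\}$, gives
$$\max_I|\phi|\le\frac w{|I|}+2w^{1/3}\|\phi'\|_{L^2(I)}^{2/3}.\tag{7}$$

### 3.2. From EP to MP

**Proposition 3.1.** *We have*
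$$\mathcal F(s)\asymp s\,\psi_s(0)\asymp L^2\,h(s/L)^2 .$$
*In particular, if $\omega(H)\asymp H^\theta$ for large $H$, then $\mathcal F(s)\asymp s^\gamma L^{2-\gamma}$ with $\gamma=2/(2-\theta)$.*

*Proof.* Put $t=s/L$ and $h=h(t)$. By (4) and (5), $L^2h^2\ge2sL$.

Choose $\phi\in\mathcal C$ with $\|\phi'\|\le h$ and $B(\phi)\ge\omega(h)/2$. Let $\kappa=\min\{K,1/(2\max_i|Z_i|)\}$. The exponentials in $J_s(\kappa L\phi)$ are at most $s^{1/2}$, so
$$\mathcal F(s)\ge J_s(\kappa L\phi)\ge\frac\kappa2L^2h^2-\frac\kappa4L^2h^2-Cs^{1/2}\gtrsim L^2h^2.$$

For the upper bound, $J_s(\psi_s)\ge0$ and (1) give $\int_{I_i}e^{-Z_iA_i\psi_s}\lesssim s^2$. By (1) again, $A_i\psi_s$ varies by at most $C$ on intervals of length $s^{-2}$. Hence $e^{-Z_iA_i\psi_s}\lesssim s^4$ everywhere, and we can write
$$\psi_s=C_1L\phi\quad\text{with }\phi\in\mathcal C.\tag{8}$$
Let $H=\|\phi'\|$. Then $tB(\phi)\le t\,\omega(h)(1+H/h)=h^2+hH$, and therefore
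$$\mathcal F(s)\le C_1L^2(h^2+hH)-\frac{C_1^2L^2H^2}{4K}+C\lesssim L^2h^2.$$

Finally,
$$\mathcal F(s)-C\le2s\psi_s(0)=J_{2s}(\psi_s)-J_s(\psi_s)\le\mathcal F(2s),$$
and $\mathcal F(2s)\lesssim L^2h^2$ by the upper bound just proved and (5). ∎

## 4. The four lemmas

We say that the gap is *wide* if all $d_i$ are positive and
$$\ell:=\max_{Z_i>0}d_i+\max_{Z_i<0}d_i\le1 .$$
We assume this throughout the section. With $\mathbb N=\{0,1,2,\dots\}$, let
$$\Sigma_Q=\{n\cdot v:\ n\in\mathbb N^N,\ |n|_1\le Q\}.$$

The first lemma iterates (3). Its ordering argument is classical: it is used for theorems of Fine–Wilf type and for Problem 2 of the 1977 International Mathematical Olympiad.

**Lemma 4.1.** *If $\phi\in\mathcal C$, $x,y\in[0,1]$ and $y-x\in\Sigma_Q$, then $\Phi(y)\ge\Phi(x)-Q$.*

*Proof.* By (3), it suffices to order the steps $v_i$ so that the walk from $x$ to $y$ stays in $[0,1]$. Suppose that the walk is at $z$ and that steps $a>0$ and $-b<0$ both remain. Since $a+b\le1$, we have $z+a\le1$ or $z-b\ge0$, so one of them can be taken. When the remaining steps all have the same sign, they lead monotonically to $y$. ∎

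The second lemma finds an interval on which $\phi$ has a good one-sided bound.

**Lemma 4.2.** *Let $\phi\in\mathcal C$, $\|\phi'\|\le H$ and $0<\eta\le d$. For each choice of sign, there is a closed interval $I\subset[0,\ell)$ of length $\eta$ on which $\pm\phi\le1+2\eta H/d$.*

*Proof.* Choose $i$ with $\mp Z_i>0$. The average of $\pm\phi$ over $[0,d_i]$ is at most $1$. Divide $[0,d_i]$ into $m=\lfloor d_i/\eta\rfloor\ge d/(2\eta)$ equal parts. The mean of the $m$ maxima of $\pm\phi$ on these parts is at most $1+m^{-1}\int_0^1|\phi'|\le1+H/m$. Take $I$ inside a part with the smallest maximum. ∎

The third lemma bounds the oscillation of $\Phi$.

**Lemma 4.3.** *Let $Q\ge1$, and suppose that $\Sigma_Q$ meets every closed subinterval of $(-\ell,\ell)$ of length $\eta$. If $\phi\in\mathcal C$ and $\|\phi'\|\le H$, then*
$$\operatorname{osc}_{[0,\ell]}\Phi\lesssim Q+\eta^2H.$$

*Proof.* If $2\eta>d$, this follows from (4). Otherwise, Lemma 4.2 gives an interval $I$ of length $2\eta$ on which $\phi\le1+4\eta H/d$. Let $x,x'\in[0,\ell)$, in either order. Choose $y'$ in the right half of $I$ with $y'-x'\in\Sigma_Q$, and $y$ in the left half with $x-y\in\Sigma_Q$. By Lemma 4.1,
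$$\Phi(x')-\Phi(x)\le2Q+\int_y^{y'}\phi\le2Q+2\eta\,(1+4\eta H/d).\qquad∎$$

The fourth lemma gives lower bounds. If a function satisfies (3) with room to spare for the steps ending near $0$, it can be made steep at $0$.

**Lemma 4.4.** *Let $0<w\le H$ and $\varepsilon=(w/H)^{2/3}$. Suppose that $\Psi\in C^2(\mathbb R)$ satisfies $\|\Psi''\|\le H$ and*
$$\Psi(x)-\Psi(x-v_i)\ge w\,\mathbf 1_{[0,\varepsilon]}(x)-1\qquad\text{for all }x\text{ and }i.$$
*Then $w^{1/3}H^{2/3}\le\|\Psi'\|_\infty+2\omega(H)/d$.*

*Proof.* On $[0,1]$, let $\Phi(x)=\Psi(x)-w(1-x/\varepsilon)_+^2$. Then $\Phi(x)-\Phi(x-v_i)\ge-1$ whenever both points lie in $[0,1]$. Also $\|\Phi''\|\le H+2w\varepsilon^{-3/2}=3H$. Hence $(d/3)\Phi'$ is admissible in EP. The claim follows from $B(\Phi')\ge2w/\varepsilon-2\|\Psi'\|_\infty$ and $w/\varepsilon=w^{1/3}H^{2/3}$. ∎

## 5. Point-like ions and quadratic growth

### 5.1. Point-like ions

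**Proposition 5.1.** *If some type of counter-ion is point-like, then $\mathcal F(s)\asymp sL$. Otherwise $\mathcal F(s)\gtrsim s^{3/2}L^{1/2}$, and this is the exact order if some type of co-ion is point-like.*

*Proof.* We use Proposition 3.1. In the first case, $\phi\le1$ for all $\phi\in\mathcal C$, so $\omega=2$.

Otherwise, let $H\ge1$ and $M=H^{2/3}$. The function $\phi(x)=M(1-Mx/d)_+$ lies in $\mathcal C$ and has $\|\phi'\|\lesssim H$. Thus $\omega(H)\gtrsim H^{2/3}$.

If in addition some co-ion is point-like, every $\phi\in\mathcal C$ satisfies $\phi\ge-1$. For a counter-ion type $i$ we have $\int_0^{d_i}\phi\le1$, and hence $\int_0^{d_i}|\phi|\le3$. Now (7) gives $\omega(H)\lesssim H^{2/3}$. ∎

### 5.2. Quadratic growth

From now on we use the Fejér kernel
$$f_n(y)=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)e^{2\pi\mathrm ijy}=\frac1n\Big(\frac{\sin\pi ny}{\sin\pi y}\Big)^2 .$$
It satisfies $0\le f_n\le f_n(0)=n$, and $f_n(y)\ge n/2$ for $|y|\le1/(4n)$.

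**Proposition 5.2.** *Let all $d_i$ be positive. The limit $\Gamma=\lim_{s\to\infty}\mathcal F(s)/s^2$ exists and is finite.*

*(a) Suppose that the gap is wide and that the $d_i$ are commensurable, with greatest common divisor $g$. Write $1/g=m+\vartheta$, with $m\in\mathbb N$ and $0\le\vartheta<1$. Then*
$$\Gamma=\frac{Kg}3\Big(\frac{\vartheta^3}{m+1}+\frac{(1-\vartheta)^3}m\Big).$$

*(b) If the gap is wide and the $d_i$ are not commensurable, then $\Gamma=0$.*

*(c) If $N=2$ and $d_1+d_2>1$, then $\Gamma>0$.*

*Proof.* Let $\mathcal C_0$ be the cone of all $\phi\in H^1(0,1)$ with $Z_iA_i\phi\ge0$ for every $i$. We claim that
$$\Gamma=\sup_{\phi\in\mathcal C_0}\Big(B(\phi)-\frac{\|\phi'\|^2}{4K}\Big).\tag{9}$$
The supremum is finite by (4). It bounds the lower limit from below because $\mathcal F(s)\ge J_s(s\phi)$. On the other hand, $\psi_s/s$ is bounded in $H^1$ by (1), and its weak limit points lie in $\mathcal C_0$ by (8). Dropping the exponentials in $J_s(\psi_s)$ and using weak lower semicontinuity of the norm, we see that the supremum bounds the upper limit from above.

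Let the gap be wide and let $\phi\in\mathcal C_0$. Lemma 4.1 applies to every positive multiple of $\phi$. Hence $\Phi(y)\ge\Phi(x)$ whenever $y-x$ lies in the semigroup $\Sigma=\bigcup_Q\Sigma_Q$.

In case (b), two of the $v_i$ have opposite signs and irrational ratio. Then $\Sigma$ is dense in $\mathbb R$ and $\mathcal C_0=\{0\}$.

In case (a), $\Sigma$ is a subsemigroup of $g\mathbb Z$ with elements of both signs, so it is a group and equals $g\mathbb Z$. Thus $\mathcal C_0$ consists of the $g$-periodic functions with zero mean over a period. Define
$$(u(x),w(x))=\begin{cases}(\vartheta-2x/g,\ m+1),&0<x<\vartheta g,\\(1+\vartheta-2x/g,\ m),&\vartheta g<x<g.\end{cases}$$
For $\phi\in\mathcal C_0$, we have $B(\phi)=\phi(0)+\phi(\vartheta g)=-\int_0^gu\phi'$ and $\|\phi'\|^2=\int_0^gw(\phi')^2$. The pointwise maximizer in (9) is $\phi'=-2Ku/w$. It has zero integral, so it is admissible. Hence $\Gamma=K\int_0^gu^2/w$, which is the stated value.

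In case (c), write $v=(a,-b)$ and $\ell=a+b>1$. It suffices to find $\phi\in\mathcal C_0$ with $B(\phi)>0$. If $a/\ell=p/q$, take $\phi(x)=f_3(qx/\ell)-1$.

If $a/\ell$ is irrational, choose $n\ge1$ with $na\in(1,\ell)+\ell\mathbb Z$. Let $\chi\ge0$ be smooth, $\ell$-periodic and supported in a small neighbourhood of $\ell\mathbb Z$, with $\chi'(0)=1$. Put $\Phi(x)=\sum_{j=0}^n\chi(x-ja)$. If the neighbourhood is small enough, then for $x\in[0,1]$
$$\Phi(x+v_i)-\Phi(x)=\chi(x+a)-\chi(x-na)=\chi(x+a)\ge0,$$
while $\Phi'(0)=1$ and $\Phi'(1)\in\{0,1\}$. ∎

## 6. Two types of ions with incommensurable radii

Let $N=2$ and $v=(a,-b)$, with $a,b>0$ and $\ell=a+b\le1$. Assume that $\alpha=a/\ell$ is irrational, with convergents $p_k/q_k$, where $p_0/q_0=0/1$. For a given $k$, write $p=p_k$, $q=q_k$, $r=q_{k+1}$ and $\lambda=qa-p\ell$. By (A1),
$$\frac\ell{2r}<|\lambda|<\frac1r,\qquad\operatorname{sgn}\lambda=(-1)^k.\tag{10}$$

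If $j\in\mathbb N$, $m\in\mathbb Z$ and $z=ja-m\ell$ lies in $(-\ell,\ell)$, then $0\le m\le j$ and $z=(j-m)a-mb$. Thus
$$|z|<\ell\ \text{ and }\ z\equiv ja\pmod\ell\quad\Longrightarrow\quad z\in\Sigma_j.\tag{11}$$

For $q^3\le H\le r^3$, define
$$P=\min\Big\{\frac Hq,\ \Big(\frac rq\Big)^{1/3}H^{2/3}\Big\},\qquad W_0=\Big(\frac{H^2}{qr^2}\Big)^{1/3},\qquad W=\min\{W_0,r\},$$
$$\Omega^+=\max\{P,\ q^{1/3}H^{2/3},\ W^{1/3}H^{2/3}\},$$
$$\Omega_k(H)=\begin{cases}\Omega^+,&k\text{ even},\\ \min\big\{\Omega^+,\ \max\{qr,\ H/\sqrt r\}\big\},&k\text{ odd}.\end{cases}$$
We always have $P\le rW_0$. If $H\le q^2r$, then $P=H/q$ and $W_0\le q$. If $H\ge q^2r$, then $P=rW_0\ge qr$.

We shall prove that $\omega(H)\asymp\Omega_k(H)$. The constants do not depend on $k$, and they depend on $a$ and $b$ only through $d$.

### 6.1. The upper bound

**Proposition 6.1.** *For $q^3\le H\le r^3$, we have $\omega(H)\lesssim\Omega_k(H)$.*

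*Proof.* Let $\phi\in\mathcal C$ and $\|\phi'\|\le H$.

*Step 1.* By (A2) and (11), Lemma 4.3 applies with $Q=r$ and $\eta=3/r$. Since $H\le r^3$, it gives
$$\operatorname{osc}_{[0,\ell]}\Phi\lesssim r.\tag{12}$$
By (4), (7) and $\min\{H,r\}\le r^{1/3}H^{2/3}$, we obtain
$$\phi(0)\lesssim\min\{H,\ r^{1/3}H^{2/3}\}.\tag{13}$$
If $q<7/d$, this already gives $\phi(0)\lesssim P\le\Omega^+$.

*Step 2.* Suppose $q\ge7/d$. Let $0<\varepsilon\le1/q$ and $\delta=\varepsilon+\lambda$, so that $|\delta|\le2/q$. We claim that there is a closed interval $I\subset[0,\ell)$ of length $7/q$ on which
$$\operatorname{sgn}(\delta)\,\phi\le CP.\tag{14}$$
If $H\le q^2r$, this is Lemma 4.2. If $H>q^2r$, take $\lfloor dq/7\rfloor$ non-overlapping subintervals of $[0,d]$ of length $7/q$. On one of them, $\int_I(\phi')^2\lesssim H^2/q$. By (7) and (12), $|\phi|\lesssim qr+(r/q)^{1/3}H^{2/3}\lesssim P$ on this interval. This proves (14).

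By (A2), the middle part of $I$ of length $3/q$ contains a point $y'\equiv\varepsilon+ja\pmod\ell$ with $0\le j<q$. The point $y=y'-\delta$ lies in $I$, and $-y\equiv(q-j)a\pmod\ell$. By (11) and Lemma 4.1,
$$\Phi(\varepsilon)\le\Phi(y')+j,\qquad\Phi(0)\ge\Phi(y)-(q-j).$$
Therefore $\int_0^\varepsilon\phi\le q+\int_y^{y'}\phi\le q+CP(\varepsilon+1/r)$. By (6),
$$\phi(0)\lesssim P+\frac{q+P/r}\varepsilon+\varepsilon^{1/2}H.$$
Choose $\varepsilon=\big((q+P/r)/(2H)\big)^{2/3}$. This is at most $q^{-4/3}$, because $H\ge q^3$ and $P\le H/q$. We obtain
$$\phi(0)\lesssim P+(q+W_0)^{1/3}H^{2/3}.$$
Together with (13), this gives $\phi(0)\lesssim\Omega^+$.

*Step 3.* If $k$ is odd, then $0-|\lambda|=\lambda\in\Sigma_q$ by (10) and (11). Lemma 4.1 gives $\int_0^{|\lambda|}\phi\le q$. By (6) and (10), $\phi(0)\lesssim qr+H/\sqrt r$. ∎

### 6.2. The lower bound

**Proposition 6.2.** *For $q^3\le H\le r^3$, we have $\omega(H)\gtrsim\Omega_k(H)$.*

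*Proof.* *Step 1: functions of period $\ell/q$.* For $m\ge3$, let $\phi_m(x)=f_m(qx/\ell)-1$. Then $B(\phi_m)\ge m-2$ and $\|\phi_m'\|\lesssim qm^{3/2}$. The function $\phi_m$ has zero mean, and $v_i\equiv\lambda/q$ modulo its period. Hence
$$\int_x^{x+v_i}\phi_m=\int_x^{x+\lambda/q}\phi_m\ge-\frac2{qr}\qquad\text{if }m=3\text{ or }\lambda>0.$$
In these cases, $\frac d2M\phi_m\in\mathcal C$ for $0\le M\le qr$. Taking $m=3$ and $M=\min\{H/q,qr\}$, we get
$$\omega(H)\gtrsim\min\{H/q,\ qr\}.\tag{15}$$
If $k$ is even and $H\ge q^2r$, we take instead $M=qr$ and $m=\lceil3(H/(q^2r))^{2/3}\rceil$. Together with (15), this gives
$$\omega(H)\gtrsim P\qquad(k\text{ even}).\tag{16}$$

*Step 2: functions for Lemma 4.4.* Let $n$ be an integer such that either $n=q$ or $q<n\le W/2$. Put $\iota=0$ in the first case and $\iota=1$ in the second. In both cases,
$$n^5q\le H^2,\qquad\iota\,n^3qr^2\le H^2.\tag{17}$$
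The real $\ell$-periodic function
$$\Psi(x)=\sum_{0<|j|<n}\Big(1-\frac{|j|}n\Big)\frac{e^{2\pi\mathrm ijx/\ell}}{1-e^{-2\pi\mathrm ij\alpha}}$$
satisfies $\Psi(x)-\Psi(x-v_i)=f_n(x/\ell)-1$ for $i=1,2$.

Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$. We claim that
$$\sum_{0<j<n,\ q\nmid j}\langle j\alpha\rangle^{-2}\lesssim nq,\qquad\sum_{0<j<n,\ q\nmid j}\langle j\alpha\rangle^{-1}\lesssim n\log(2q).$$
For $n=q$, this follows from the separation in (A2). In the second case $n\le r/2$, so $|j\alpha-jp/q|<1/(2q)$. Then $\langle j\alpha\rangle\ge\frac12\langle jp/q\rangle$ for $q\nmid j$, and we sum over blocks of $q$ consecutive integers.

Multiples of $q$ occur only in the second case. There are fewer than $n/q$ of them, and they satisfy $\langle j\alpha\rangle=j|\alpha-p/q|\ge j/(2qr)$. By Parseval's identity and (17),
$$\|\Psi''\|^2\lesssim\sum_{0<j<n}\frac{j^4}{\langle j\alpha\rangle^2}\lesssim n^5q+\iota\,n^3qr^2\lesssim H^2.$$
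Since $n^2q^{1/3}\le n^{1/3}H^{2/3}$ by (17), we also have
$$\|\Psi'\|_\infty\lesssim n^2\log(2q)+\iota\,nr\lesssim n^{1/3}H^{2/3}+\iota\,nr.$$

We apply Lemma 4.4 with $w=n/2$ and with $\Lambda H$ in place of $H$, where $\Lambda$ is a large constant. Its hypotheses hold, because (17) gives $\varepsilon\le\Lambda^{-2/3}/n\le\ell/(4n)$. We obtain
$$(n/2)^{1/3}(\Lambda H)^{2/3}\le Cn^{1/3}H^{2/3}+C\iota\,nr+2\Lambda\,\omega(H)/d,$$
where $C$ does not depend on $\Lambda$. Fixing $\Lambda$ large enough, we get $n^{1/3}H^{2/3}\lesssim\omega(H)+\iota\,nr$. For $n=q$, this is
$$q^{1/3}H^{2/3}\lesssim\omega(H).\tag{18}$$
It also follows that
$$w^{1/3}H^{2/3}\le C_2\big(\omega(H)+wr\big)\qquad\text{for all real }w\in(0,W].\tag{19}$$
Indeed, we take $n=\lfloor w/2\rfloor$ if this number exceeds $q$. Otherwise $w\le4q$, and (18) applies.

*Step 3: conclusion.* If $H\le q^2r$, then $P=H/q\le qr$ and $W\le q$. Thus (15) and (18) give $\omega(H)\gtrsim\Omega^+$.

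Now let $H>q^2r$, and put $X=W^{1/3}H^{2/3}$ and $Y=H/\sqrt r$. If $k$ is even, then $Wr\le P\lesssim\omega(H)$ by (16). So (19) gives $X\lesssim\omega(H)$, and with (18) we have $\omega(H)\gtrsim\Omega^+$.

If $k$ is odd, use (19) with $w=\min\{W,(2C_2r)^{-3/2}H\}$. The term $C_2wr$ is at most half of the left-hand side, so $\omega(H)\gtrsim\min\{X,Y\}$. Moreover,
$$\min\{P,Y\}\le P^{1/3}Y^{2/3}=W_0^{1/3}H^{2/3}\qquad\text{and}\qquad P\le r^{1/3}H^{2/3}.$$
Hence $\min\{P,Y\}\le\min\{X,Y\}$. Using (15) and (18), we conclude that
$$\Omega_k(H)\le\max\big\{qr,\ q^{1/3}H^{2/3},\ \min\{X,Y\}\big\}\lesssim\omega(H).\qquad∎$$

### 6.3. Growth of the minimal free energy

With $q=q_k$ and $r=q_{k+1}$ as before, let
$$G_k^+(t)=\max\left\{\min\Big\{\frac{t^2}{q^2},\ \Big(\frac rq\Big)^{1/2}t^{3/2}\Big\},\ \ q^{1/2}t^{3/2},\ \ \min\Big\{\frac{t^{9/5}}{(qr^2)^{1/5}},\ r^{1/2}t^{3/2}\Big\}\right\},$$
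$$G_k(t)=\begin{cases}G_k^+(t),&k\text{ even},\\ \min\big\{G_k^+(t),\ \max\{qrt,\ t^2/r\}\big\},&k\text{ odd}.\end{cases}$$
The following is our first main result.

**Theorem 6.3.** *Let $N=2$, let the gap be wide and let $\alpha$ be irrational. Put $t=s/\log s$, and choose $k$ such that $q_k^{11/3}\le t\le q_{k+1}^{11/3}$. Then*
$$\mathcal F(s)\asymp s\,\psi_s(0)\asymp(\log s)^2\,G_k(t).$$
*The constants depend on the diameters only through the lower bound $d$.*

*Proof.* The function $\Omega_k$ is built from monomials $AH^\theta$, with $0\le\theta\le1$, by taking maxima and minima. The inequality $H^2\le tAH^\theta$ is equivalent to $H^2\le(At)^{2/(2-\theta)}$, and $G_k$ is obtained from $\Omega_k$ by replacing each monomial with the latter expression. Hence $H=G_k(t)^{1/2}$ solves $H^2=t\,\Omega_k(H)$.

The function $G_k$ is increasing, and substitution gives $G_k(q^{11/3})=q^6$ and $G_k(r^{11/3})=r^6$. So $q^3\le H\le r^3$. By Propositions 6.1 and 6.2, $H^2/\omega(H)\asymp t$. Then (5) gives $h(t)\asymp H$, and Proposition 3.1 completes the proof. ∎

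The theorem also describes the passage from rational to irrational ratios. If $r\ge q^2$, then $G_k(t)=t^2/q^2$ for $q^5\le t\le q^3r$. A ratio very close to a rational one therefore shows quadratic growth over a long range of charges.

In the next corollary, the constants may depend on $\alpha$.

**Corollary 6.4.** *Under the hypotheses of Theorem 6.3, the following hold.*

*(a) We have $\mathcal F(s)\asymp s^{18/11}(\log s)^{4/11}$ if and only if $R_1/R_2$ is badly approximable.*

*(b) If $\mu\in[2,\infty]$ is the irrationality exponent of $R_1/R_2$, then*
$$\limsup_{s\to\infty}\frac{\log\mathcal F(s)}{\log s}=\max\Big\{\frac{15\mu-12}{9\mu-7},\ \frac{2\mu+2}{\mu+2}\Big\},$$
*where the right-hand side is $2$ for $\mu=\infty$. It is strictly increasing in $\mu$, so the free energy determines $\mu$.*

*Proof.* We use (A3). Let $t_1=q^3r$ and $t_2=q^{2/3}r^3$. The two terms in the first minimum in $G_k^+$ agree at $t_1$, with value $q^4r^2$. Those in the second minimum agree at $t_2$, with value $qr^5$. Since $qrt_1=q^4r^2$ and $t_2^2/r\ge qr^5$, we have
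$$G_k(t_1)\ge q^4r^2,\qquad G_k(t_2)\ge qr^5$$
for both parities of $k$. The point $t_2$ always lies in $T_k=[q^{11/3},r^{11/3}]$.

(a) If $r/q$ is bounded, then $q^6\le G_k\le r^6$ gives $G_k(t)\asymp t^{18/11}$ on $T_k$. Conversely, $G_k(t_2)/t_2^{18/11}\ge(r/q)^{1/11}$, so the stated law forces $r/q$ to be bounded.

(b) For $q\ge2$, let $\mu_k=1+\log r/\log q$. For $t>1$, the quotient $\log(At^\gamma)/\log t$ is non-decreasing if $A\le1$ and non-increasing if $A\ge1$. Hence the quotients belonging to the two minima in $G_k^+$ are largest at $t_1$ and $t_2$. Their values there are
$$\frac{2\mu_k+2}{\mu_k+2}\qquad\text{and}\qquad\frac{15\mu_k-12}{9\mu_k-7}\ge\frac{18}{11}.$$
The quotient belonging to $q^{1/2}t^{3/2}$ is at most $18/11$ on $T_k$. If $t_1\notin T_k$, then $\mu_k<17/8$ and the first value is less than $18/11$. In every case, the maximum of $\log G_k(t)/\log t$ on $T_k$ is the larger of the two values. Both increase with $\mu_k$, and $\limsup_k\mu_k=\mu$. ∎

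## 7. Any number of types of ions

In this section, the constants may also depend on the diameters and on the number $\tau$ below.

### 7.1. Bounds for EP

We say that the radii are *$\tau$-Diophantine* if, for some $c_0>0$,
$$|n\cdot v|\ge c_0|n|_\infty^{-\tau}\qquad\text{for all }n\in\mathbb Z^N\setminus\{0\}.\tag{20}$$
This property depends neither on $D$ nor on the signs of the valences. The radii are *badly approximable* if (20) holds with the least possible value $\tau=N-1$; see (A4).

**Proposition 7.1.** *If the gap is wide and the radii are $\tau$-Diophantine, then for large $H$*
$$H^{(2+\beta_-)/3}\lesssim\omega(H)\lesssim H^{(2+\beta_+)/3},\qquad\beta_-=\frac1{2\tau+1},\quad\beta_+=\frac{\tau-N+2}{\tau+N}.$$

*Proof.* *Upper bound.* For large $Q$, the convex body
$$\mathcal B=\{\xi\in\mathbb R^N:\ |\xi|_\infty\le Q,\ |\xi\cdot v|\le c_0Q^{-\tau}/2\}$$
has volume $\asymp Q^{N-1-\tau}$ and contains no non-zero integer point. By (A5), every translate of $\Lambda\mathcal B$ contains an integer point, where $\Lambda=CQ^{\tau-N+1}$.

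Since $v$ has entries of both signs, we can fix $u\in[2,\infty)^N$ with $u\cdot v=0$. For $|z|\le1$, consider the translate of $\Lambda\mathcal B$ centred at $\Lambda Qu+zv/(v\cdot v)$. For large $Q$ it lies in the positive orthant. It therefore contains a point $n\in\mathbb N^N$, and this point satisfies
$$|n|_1\lesssim Q^{\tau-N+2},\qquad|n\cdot v-z|\lesssim Q^{1-N}.$$
For $\phi$ admissible in EP, Lemma 4.3 now gives
$$\operatorname{osc}_{[0,\ell]}\Phi\lesssim Q^{\tau-N+2}+Q^{2-2N}H.$$
With $Q=H^{1/(\tau+N)}$, both terms equal $H^{\beta_+}$. Since $\beta_+<1$, the upper bound follows from (7).

*Lower bound.* Let $Q$ be a large integer and let $\eta=c_0Q^{-\tau}/2$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. For $n\in\mathbb N^N$ with $|n|_1\le Q$, put $\chi_n(x)=\chi((x-n\cdot v)/\eta)$. By (20), these functions have disjoint supports. Define
$$\Psi=\sum_{|n|_1\le Q}(Q-|n|_1)\,\chi_n .$$
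Translation by $v_i$ raises $n_i$ by one, so
$$\Psi(x)-\Psi(x-v_i)=\sum_{n_i=0}(Q-|n|_1)\chi_n(x)-\sum_{n_i\ge1}\chi_n(x)\ge Q\chi_0(x)-1.$$
Also, $\|\Psi'\|_\infty\lesssim Q/\eta$ and $\|\Psi''\|\le C_3Q^{2\tau+1}$.

Take $Q=\lfloor(H/C_3)^{\beta_-}\rfloor$ and $w=Q$. Then $\varepsilon=(Q/H)^{2/3}\asymp\eta^{4/3}$. For large $H$ we have $\varepsilon\le\eta/2$, so Lemma 4.4 applies. It gives $Q/\varepsilon\le CQ/\eta+2\omega(H)/d$. Since $\varepsilon/\eta\to0$, we obtain $\omega(H)\gtrsim Q/\varepsilon=Q^{1/3}H^{2/3}$. ∎

### 7.2. Growth of the minimal free energy

The following is our second main result.

**Theorem 7.2.** *Let the gap be wide, and let*
$$\gamma_N=\frac{12N-6}{8N-5}.$$
*If the radii are badly approximable, then*
$$\mathcal F(s)\asymp s\,\psi_s(0)\asymp s^{\gamma_N}(\log s)^{2-\gamma_N}.$$
*For almost every choice of the radii, $\log\mathcal F(s)/\log s\to\gamma_N$ as $s\to\infty$.*

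*Proof.* For $\tau=N-1$ we have $\beta_-=\beta_+=1/(2N-1)$. Thus $\omega(H)\asymp H^\theta$ with $\theta=(4N-1)/(6N-3)$. Since $2/(2-\theta)=\gamma_N$, Proposition 3.1 gives the first claim.

By (A4), almost all radii satisfy (20) for every $\tau>N-1$. Letting $\tau$ decrease to $N-1$ gives $\omega(H)=H^{\theta+o(1)}$. The second claim follows from (5) and Proposition 3.1. ∎

The exponents $18/11,\ 30/19,\ 14/9,\dots$ decrease to $3/2$, the exponent for point-like co-ions.

### 7.3. The number of co-ions

The next result shows that, under these growth laws, co-ions are drawn into the gap.

**Proposition 7.3.** *If $\mathcal F(s)\asymp s^\gamma L^{2-\gamma}$ with $1<\gamma<2$, then*
$$\sum_{Z_i>0}c_i\int_{I_i}\overline U_i\ \asymp\ \sum_{Z_i<0}c_i\int_{I_i}\overline U_i\ \asymp\ s^\gamma L^{1-\gamma}.$$

*Proof.* Let $\mathcal N=\sum_ic_i\int_{I_i}\overline U_i$. From $\nu(u)\ge uL-s$ we get $\mathcal NL\le\mathcal F(s)+Cs$, so $\mathcal N\lesssim\mathcal F(s)/L$.

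By Proposition 3.1 and (5), $\omega(H)\asymp H^\theta$ for large $H$, where $\theta=2-2/\gamma<1$. Identity (2), applied to the functions admissible in EP, gives
$$s\,\omega(H)\le\|E\|\,H+\mathcal N\max_i|Z_i|.$$
Let $h=h(s/L)$. Then $\|E\|\le(\mathcal F(s)/K)^{1/2}\lesssim Lh$ and $s\,\omega(h)=Lh^2$. For fixed $\kappa\in(0,1)$ and large $s$, the choice $H=\kappa h$ yields
$$c\kappa^\theta Lh^2\le C\kappa Lh^2+C\mathcal N,$$
with $c$ and $C$ independent of $\kappa$. Fixing $\kappa$ small, we get $\mathcal N\gtrsim Lh^2\asymp\mathcal F(s)/L$.

By electroneutrality, the absolute charges of the counter-ions and of the co-ions differ by $2s=o(\mathcal N)$. Hence both sums have the order of $\mathcal N$. ∎

## 8. Three examples

The dimensional minimal free energy per unit area is $k_BT\,Dn_0\,\mathcal F(\sigma/(eDn_0))$. For fixed $D$, all the growth laws therefore hold with $\sigma$ in place of $s$. We apply them to the three numerical tests of [2], where $D=20$ nm, letting $\sigma$ vary.

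**Test 1.** Both radii are 1 nm. Proposition 5.2(a) applies with $g=1/10$, $m=10$ and $\vartheta=0$, and gives $\mathcal F(s)\sim Ks^2/300$. If one radius is changed to $\sqrt2$ nm, the free energy has order $\sigma^{18/11}(\log\sigma)^{4/11}$ and the potential of the planes has order $\sigma^{7/11}(\log\sigma)^{4/11}$.

**Test 2.** The counter-ions have radius 1 nm and the co-ions are point-like. The free energy has order $\sigma^{3/2}(\log\sigma)^{1/2}$. Co-ions are scarce at the charge used in [2], but by Proposition 7.3 their number eventually grows like $\sigma^{3/2}(\log\sigma)^{-1/2}$.

**Test 3.** There are three types of ions. The counter-ions have radius 1 nm and one type of co-ion is point-like, so the law is that of Test 2. If the three radii are changed to $1$, $2^{1/3}$ and $4^{1/3}$ nm, then (A4) and Theorem 7.2 give the order $\sigma^{30/19}(\log\sigma)^{8/19}$.

## 9. Conclusion

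We have determined how the minimal free energy and the surface potential of the spherical ions model grow with the surface charge. For two types of ions, the order of growth is now known for all radii and all distances between the planes. For $N$ types in a wide gap, the order is known for commensurable and for badly approximable radii, and the exponent is known for almost all radii. For the remaining positive radii in a wide gap, the growth is $o(\sigma^2)$ and at least of order $\sigma^{3/2}(\log\sigma)^{1/2}$, but we have not found its exact order.

These are statements about the model. They rely on the overlapping of ions, which allows unbounded concentrations, and they are not predictions for hard spheres at very high charge. It would be interesting to know how much of the dependence on the radii survives, over an intermediate range of charges, with the lattice-gas entropy of [4].

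## Appendix A. Facts from Diophantine approximation

The facts on continued fractions can be found in [11], and the others in [5].

**(A1)** The convergents of an irrational $\alpha\in(0,1)$ are in lowest terms, and
$$\frac1{q_k+q_{k+1}}<(-1)^k(q_k\alpha-p_k)<\frac1{q_{k+1}}.$$
For $0<j<q_k$, we have $\langle j\alpha\rangle\ge|q_{k-1}\alpha-p_{k-1}|$.

**(A2)** By (A1), the points $j\alpha$, $0\le j<q_k$, are at mutual distance at least $1/(2q_k)$ modulo $1$. Each is within $1/q_k$ of $jp_k/q_k$, and the latter points run over all multiples of $1/q_k$ modulo $1$. Hence the set $\{j\alpha:0\le j<q_k\}+\mathbb Z$ meets every closed interval of length $3/q_k$.

**(A3)** The number $\alpha$ is *badly approximable* if $\inf_{j\ge1}j\langle j\alpha\rangle>0$. This holds if and only if $q_{k+1}/q_k$ is bounded. The *irrationality exponent* of $\alpha$ is the supremum of the $\mu$ for which $|\alpha-p/q|<q^{-\mu}$ has infinitely many solutions. It equals $1+\limsup_k\log q_{k+1}/\log q_k$. Both notions are invariant under $x\mapsto1/x$ and $x\mapsto x+1$, so they are the same for $a/(a+b)$ and for $R_1/R_2$.

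**(A4)** By Dirichlet's theorem, (20) forces $\tau\ge N-1$. By the Borel–Cantelli lemma, almost every $v\in\mathbb R^N$ satisfies (20) for every $\tau>N-1$. If $v$ is proportional to a basis of a real number field of degree $N$, then (20) holds with $\tau=N-1$, because the norm of a non-zero algebraic integer is a non-zero integer.

**(A5)** Minkowski's second theorem states that the successive minima of a symmetric convex body $\mathcal B\subset\mathbb R^N$ satisfy $\lambda_1\cdots\lambda_N\operatorname{vol}\mathcal B\le2^N$. If $\mathcal B$ contains no non-zero integer point, then $\lambda_1\ge1$, and so $\lambda_N\le2^N/\operatorname{vol}\mathcal B$. The body $\lambda_N\mathcal B$ contains $N$ independent integer vectors. Rounding coordinates with respect to these vectors shows that every translate of $(N2^{N-1}/\operatorname{vol}\mathcal B)\,\mathcal B$ contains an integer point.
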